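# Gittins Indices with Wrong Priors and Dependent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gittins index theorem requires independent arms with known priors. We determine how much the index policy can lose when both requirements fail by a bounded amount. Suppose that indices are computed from a product prior, whereas the arms are drawn from another, possibly dependent, prior. Suppose also that the density of the second prior with respect to the first changes by a factor of at most Λ when the parameters of any two arms are changed. We prove that the discounted Bayesian regret of the index policy is at most Λ times that of the optimal policy for the true prior. This holds for every finite number of arms and every discount factor, and the case Λ = 1 is the index theorem. The usual change of measure gives a factor exponential in the number of arms. Our proof rests on a new pairwise form of the index theorem. In the worst case, no policy that knows only the product prior can improve on Λ. Unless NP = RP, neither can a polynomial-time policy that is given a circuit for the true density. Finally, for conditionally i.i.d. rewards, an increasing discount factor yields regret within a factor O(Λ log T / log log T) of optimal at every horizon T. No deterministic, nondecreasing schedule chosen independently of the prior improves this order in T, even when Λ = 1.

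**Keywords:** multiarmed bandits • Gittins index • prior misspecification • dependent arms

## 1. Introduction

In the multiarmed bandit (MAB) problem, a decision maker repeatedly chooses among $A$ arms of unknown quality, weighing what an arm pays against what it teaches. Given a prior, the problem has a well-defined optimum, and the index theorem of Gittins (1979) computes that optimum one arm at a time.

Farias and Gutin (2022) argued that this theorem can be the basis of a general-purpose bandit algorithm. They combined optimistic approximations of the index with a discount factor that increases over time, and they analyzed the resulting policy for Bernoulli arms with uniform priors. They closed by asking whether optimal play can also be approximated when the arms are dependent. A general case for Gittins indices faces three obstacles:

1. Errors in the Prior: Suppose that, for each arm, the ratio of the true prior density to the assumed one varies by a factor of at most $\rho$. The joint density ratio can then vary by $\rho^A$, and this is the factor by which a change of measure bounds the increase in regret. For $\rho=1.1$ and 100 arms, it exceeds 13,000.

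2. Dependence Between Arms: Under a dependent prior, every pull can be informative about every arm, and the optimal policy need not be an index rule. Even weak interactions can make the joint law of many arms nearly singular with respect to the assumed product law.

3. An Unknown Horizon: A discount factor fixes the scale of the horizon. We would like a single policy that competes, for each $T$, with the best policy designed for $T$ periods.

This paper shows that errors of the first two kinds do not accumulate across arms. However many arms there are, the Gittins index policy pays for the errors in only two of them. In the example above, its regret is at most 1.21 times the optimum. Our contributions are as follows:

1. A Stable Index Theorem: Let Λ bound the factor by which the density of the true prior, relative to the assumed product prior, changes when two arms are changed. The index policy has discounted regret at most Λ times that of any policy, including one that knows the true prior and exploits its dependence (Theorem 1). This follows from a strengthening of the index theorem that holds separately for each ordered pair of arms (Theorem 2).

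2. Optimality of the Factor: No policy that knows only the product prior has a better worst-case guarantee. Unless NP = RP, the same is true of polynomial-time policies that are given a circuit for the true density (Theorem 4).

3. Increasing Discount Factors: For conditionally i.i.d. rewards, we give a fixed schedule under which the index policy is within a factor $O(\Lambda\log T/\log\log T)$ of optimal at every horizon (Theorem 3). The order in $T$ is the best possible among deterministic, nondecreasing schedules that do not depend on the prior (Theorem 5).

These guarantees need no conjugacy or smoothness. They do need Λ to be finite, which excludes, for instance, exact linear relations among the arms.

### 1.1. Relevant Literature

**1.1.1. The Index Theorem.** Varaiya et al. (1985) and Mandelbaum (1986) extended the index theorem to arms that are not Markovian. Weber (1992) proved it by charging each arm the running minimum of its index, and our Lemma 1 is a version of his argument. Search theory uses the related fact that an index policy ends at the alternative with the largest such minimum (Kleinberg et al. 2016, Choi et al. 2018). We use both ideas. To our knowledge, the pairwise inequality and the resulting stability bound are new.

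**1.1.2. Misspecified Priors.** Russo and Van Roy (2014) bound the effect of a wrong prior by the supremum of the joint density ratio. Liu and Li (2016) study the prior sensitivity of Thompson sampling. Simchowitz et al. (2021) show that, for a class of sampling algorithms, an error of $\varepsilon$ in total variation changes the $T$-period reward by $\tilde O(T^2\varepsilon)$. Both the joint density ratio and the total variation distance deteriorate as arms are added.

Kim and Lim (2016) and Cohen and Treetanthiploet (2019) replace the objective with a robust one and modify the index accordingly. Moseley et al. (2025) show that the Gittins scheduling policy is fragile under errors that may shift job sizes, and they repair it. Such errors need not have bounded densities. We keep both the objective and the index unchanged.

**1.1.3. Comparisons with the Optimal Policy.** For independent arms with correct priors, Guha and Munagala (2013) approximate the optimal finite-horizon reward. In the same setting, Sellke and Valiant (2026) prove that Thompson sampling makes at most twice the optimal expected number of mistakes. For dependent alternatives, Brown and Smith (2013) develop index heuristics and computable bounds. Gergatsouli and Tzamos (2023) compare an index rule for Pandora's box with policies that search in a fixed order. Our benchmark is the regret of the optimal fully adaptive policy.

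Our assumption on the prior is a coordinatewise version of the density ratio classes of DeRobertis and Hartigan (1981). Cai and Oikonomou (2021) use a closely related measure of dependence in mechanism design.

**1.1.4. Unknown Horizons.** Our analysis by epochs follows proposition 1 of Farias and Gutin (2022). Our lower bound for schedules embeds a multislope ski rental problem (Lotker et al. 2012) in a bandit. Proposition 1 applies the online bidding results of Chrobak et al. (2008).

### 1.2. Structure of the Paper

Section 2 presents the model, and Section 3 defines the policies. Section 4 proves the regret bounds. Section 5 gives the lower bounds, and Section 6 lists open questions. Deferred proofs appear in the appendices.

## 2. Model and Preliminaries

### 2.1. Arms

There are $A\ge2$ arms. Arm $i$ has a parameter $\theta_i$, and we write $\boldsymbol\theta=(\theta_1,\dots,\theta_A)$. The $n$th pull of arm $i$ produces an observation $X_{i,n}$ and earns $\mu_{i,n}=\mu_{i,n}(\theta_i)$, which need not be observed. Given $\boldsymbol\theta$, the observation streams of different arms are independent, and the law of stream $i$ depends only on $\theta_i$. Parameters and observations take values in standard Borel spaces.

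In the *standard model*, the $X_{i,n}$ are i.i.d. rewards given $\theta_i$, and $\mu_{i,n}$ is their mean. The general model also includes Markov chain arms, because $\theta_i$ may be an entire trajectory.

### 2.2. Policies and Regret

A policy $\pi$ chooses an arm in each period from the past observations and an independent random seed. Let $r_t$ be the amount earned in period $t$, and let $\mu^*=\sup_{i,n}\mu_{i,n}$. In the standard model, $\mu^*$ is the mean of the best arm. For a prior $P$ and a discount factor $\gamma\in[0,1)$, define the discounted reward and the discounted regret by

$$V_P(\pi,\gamma)=\mathsf E_P\sum_{t\ge1}\gamma^{t-1}r_t,\qquad W_P(\pi,\gamma)=\mathsf E_P\sum_{t\ge1}\gamma^{t-1}(\mu^*-r_t).$$

The $T$-period Bayesian regret is

$$R_P(\pi,T)=\mathsf E_P\sum_{t=1}^T(\mu^*-r_t).$$

We write $W_P^*(\gamma)$ and $R_P^*(T)$ for the infima of the two regrets over all policies.

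### 2.3. Nominal and True Priors

Indices are computed from a *nominal prior* $Q=q_1\times\dots\times q_A$ that satisfies $\mathsf E_Q\sup_n|\mu_{i,n}|<\infty$ for every $i$. The parameters are drawn from a *true prior* $P$.

**Definition 1.** The prior $P$ has *distortion at most* Λ if it has a density $f$ with respect to $Q$ such that $f(\boldsymbol\theta)\le\Lambda f(\boldsymbol\theta')$ whenever $\boldsymbol\theta$ and $\boldsymbol\theta'$ differ in at most two coordinates.

Such a density is bounded, so integrability under $Q$ carries over to $P$. In each of the following examples, Λ does not grow with $A$.

- *Wrong marginals.* If $P=p_1\times\dots\times p_A$ and each $dp_i/dq_i$ varies by a factor of at most $\rho$, we may take $\Lambda=\rho^2$.
- *Hierarchical priors.* Any mixture of such product priors also has distortion at most $\rho^2$.
- *Markov random fields.* Suppose that $\log f$ is a sum of interaction terms, and that the oscillations of the terms involving any one arm total at most $b$. Then we may take $\Lambda=e^{2b}$.
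- *Estimated priors.* Suppose that the arms are independent and that every possible value of each $\theta_i$ has probability at least $p$. For $\varepsilon,\delta\in(0,1)$, let $q_i$ be the empirical law of at least $3p^{-1}\varepsilon^{-2}\log(2A/(p\delta))$ independent samples of $\theta_i$. By the Chernoff bound, with probability at least $1-\delta$ we may take $\Lambda=(1+\varepsilon)^2/(1-\varepsilon)^2$.

## 3. Index Policies

### 3.1. The Gittins Index

Let $\mathcal G_{i,n}=\sigma(X_{i,1},\dots,X_{i,n})$. The Gittins index of arm $i$ after $n$ pulls is

$$v_{i,n}=\operatorname*{ess\,sup}_{\tau>n}\ \frac{\mathsf E_Q\big[\sum_{s=n+1}^{\tau}\gamma^{s-n-1}\mu_{i,s}\mid\mathcal G_{i,n}\big]}{\mathsf E_Q\big[\sum_{s=n+1}^{\tau}\gamma^{s-n-1}\mid\mathcal G_{i,n}\big]},\tag{1}$$

where $\tau$ ranges over the possibly infinite stopping times of the arm's filtration. The policy $\pi^{G,\gamma}$ pulls an arm with the largest current index, breaking ties in favor of the smallest label. It uses neither $P$ nor Λ.

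### 3.2. Increasing Discount Factors

In the standard model, an *epoch policy* divides time into consecutive epochs. In an epoch of length $H$, it runs $\pi^{G,1-1/H}$ from the current nominal posteriors. The lengths $1,2,4,\dots$ give the doubling policy $\pi^{\mathrm D}$ of Farias and Gutin (2022). The lengths $1!,2!,3!,\dots$ give a policy that we denote by $\pi^{\mathrm F}$.

### 3.3. Optimistic Indices

The $K$-step optimistic index of Farias and Gutin (2022) can be described as the Gittins index of a fictitious arm whose parameter is disclosed upon its $K$th further pull. Computing it requires only a $K$-stage stopping problem.

We define the *optimistic version* of an epoch policy as follows. In an epoch of length $H$, an arm that has been pulled $n$ times during that epoch receives its $(H-n)$-step optimistic index, with discount factor $1-1/H$.

## 4. Analysis and Regret Bounds

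Our main result is the following.

**Theorem 1.** *Let $P$ have distortion at most Λ. For every $\gamma\in[0,1)$ and every policy $\pi$,*

$$W_P(\pi^{G,\gamma},\gamma)\le\Lambda\,W_P(\pi,\gamma).$$

*If all rewards are nonnegative, then also $V_P(\pi,\gamma)\le\Lambda V_P(\pi^{G,\gamma},\gamma)$. If all rewards are nonpositive, then $|V_P(\pi^{G,\gamma},\gamma)|\le\Lambda|V_P(\pi,\gamma)|$.*

The index theorem says that, under $Q$, the advantage of $\pi$ over the index policy is nonpositive. We will split this advantage into terms indexed by ordered pairs of arms. Each term turns out to be nonpositive even after conditioning on the parameters of all the other arms. We can therefore change measure on two arms at a time.

### 4.1. A Pairwise Index Theorem

Following Weber (1992), define the *charge* for the $s$th pull of arm $i$ by $c_{i,s}=\min_{0\le n<s}v_{i,n}$. We need two facts about a single arm, which we prove in Appendix A.

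**Lemma 1.** *We have $\mathsf E_Q\sum_s\gamma^{s-1}|c_{i,s}|<\infty$. Let $\sigma$ and $\tau$ be stopping times of $(\mathcal G_{i,n})$.*

*(a) If $\lambda$ is a constant and $v_{i,\tau}\le\lambda$ on $\{\tau<\infty\}$, then*

$$\mathsf E_Q\sum_{\tau<s\le\sigma}\gamma^{s-1}(\mu_{i,s}-\lambda)\le0.$$

*(b) For every $B\in\mathcal G_{i,\sigma}$ and every Borel set $C$,*

$$\mathsf E_Q\Big[\mathbb 1_B\sum_{s>\sigma}\gamma^{s-1}(\mu_{i,s}-c_{i,s})\,\mathbb 1\{c_{i,s}\in C\}\Big]\ge0.$$

Give each arm a clock $K_i$ with $\mathbb P(K_i=s)=(1-\gamma)\gamma^{s-1}$ for $s\ge1$. The clocks are independent of each other and of everything else, and policies do not see them. Call the $K_i$th pull of arm $i$ its *marked pull*, and set

$$U_i=\mu_{i,K_i},\qquad\kappa_i=c_{i,K_i}.$$

Run $\pi$ and $\pi^{G,\gamma}$ on the same parameters, observation streams, and clocks. Let $I$ be the arm on which $\pi$ first makes a marked pull. Let $J$ be the corresponding arm for $\pi^{G,\gamma}$.

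Given the parameters, streams, and seed, the sequence of pulls of a policy is fixed. Its first $t$ pulls are then all unmarked with probability $\gamma^t$. Hence

$$\mathsf E_P[U_I]=(1-\gamma)V_P(\pi,\gamma),\qquad\mathsf E_P[\mu^*-U_I]=(1-\gamma)W_P(\pi,\gamma),\tag{2}$$

and the same identities relate $J$ to $\pi^{G,\gamma}$.

**Theorem 2.** *For $i\ne j$, let $E_{ij}=\{I=i,\ J=j\}$, and let $\boldsymbol\theta_{-ij}$ denote the parameters of the remaining arms. For every policy $\pi$, almost surely,*

$$\mathsf E_Q\big[(U_i-U_j)\,\mathbb 1_{E_{ij}}\mid\boldsymbol\theta_{-ij}\big]\le0.$$

**Proof.** By conditioning on the seed, we may assume that $\pi$ is deterministic. Say that $(x,k)$ *beats* $(y,l)$ if $x>y$, or if $x=y$ and $k<l$.

We first identify $J$. Let $k$ be the arm whose pair $(\kappa_k,k)$ beats all the others. Until its marked pull is made, arm $k$ has index at least $\kappa_k$. To complete its own marked pull, any other arm $l$ must at some point be selected while its index equals $\kappa_l$. The index policy does not make that selection before the marked pull of arm $k$. Thus $J=k$.

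We now compare both $U_i$ and $U_j$ with $\kappa_j$, which is integrable by Lemma 1.

*Step 1: Arm $i$.* Fix the parameters, streams, and clocks of all arms other than $i$. Under $Q$, this does not affect the law of arm $i$ or of its clock. The event $E_{ij}$ is empty unless $(\kappa_j,j)$ beats $(\kappa_l,l)$ for all $l\ne i,j$, so suppose that it does. Let $\tau$ be the first $n\ge0$ for which $(\kappa_j,j)$ beats $(v_{i,n},i)$. Then $J=j$ exactly when $\tau<K_i$.

Let $\sigma\le\infty$ be the number of times that $\pi$ pulls arm $i$ before it first makes a marked pull of another arm. This number does not depend on $K_i$. It is a stopping time of arm $i$. Indeed, from $X_{i,1},\dots,X_{i,n}$ we can simulate $\pi$ until it either makes such a marked pull or requests an $(n+1)$st pull of arm $i$.

We have $I=i$ exactly when $K_i\le\sigma$. Therefore $E_{ij}=\{\tau<K_i\le\sigma\}$, and the conditional expectation of $(U_i-\kappa_j)\mathbb 1_{E_{ij}}$ equals

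$$(1-\gamma)\,\mathsf E_Q\sum_{\tau<s\le\sigma}\gamma^{s-1}(\mu_{i,s}-\kappa_j).$$

Here $\kappa_j$ is a constant, and $v_{i,\tau}\le\kappa_j$ whenever $\tau$ is finite. By Lemma 1(a), this expression is nonpositive.

*Step 2: Arm $j$.* Fix instead the parameters, streams, and clocks of all arms other than $j$. Now let $\sigma$ count the pulls of arm $j$ that $\pi$ makes before it first makes a marked pull of another arm. Let $B$ be the event that this marked pull occurs and belongs to arm $i$. The same simulation shows that $\sigma$ is a stopping time of arm $j$ and that $B\in\mathcal G_{j,\sigma}$.

We have $\{I=i\}=B\cap\{K_j>\sigma\}$. Moreover, $\{J=j\}=\{\kappa_j\in C\}$ for a half-line $C$ determined by the fixed arms. The conditional expectation of $(U_j-\kappa_j)\mathbb 1_{E_{ij}}$ therefore equals

$$(1-\gamma)\,\mathsf E_Q\Big[\mathbb 1_B\sum_{s>\sigma}\gamma^{s-1}(\mu_{j,s}-c_{j,s})\,\mathbb 1\{c_{j,s}\in C\}\Big].$$

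By Lemma 1(b), this expression is nonnegative.

In both steps, the fixed variables include $\boldsymbol\theta_{-ij}$. The tower property gives

$$\mathsf E_Q[(U_i-\kappa_j)\mathbb 1_{E_{ij}}\mid\boldsymbol\theta_{-ij}]\le0\le\mathsf E_Q[(U_j-\kappa_j)\mathbb 1_{E_{ij}}\mid\boldsymbol\theta_{-ij}],$$

and the theorem follows by subtraction. □

### 4.2. Proof of Theorem 1

Fix $i\ne j$ and a value of $\boldsymbol\theta_{-ij}$ at which Theorem 2 holds. Write $\mathsf E'$ for expectation under $Q$ given this value, and let $\bar f$ be the supremum of $f$ over $(\theta_i,\theta_j)$. Definition 1 gives $f\le\bar f\le\Lambda f$. Using Theorem 2 for the middle inequality,

$$\begin{aligned}\mathsf E'\big[f\,(U_i-U_j)^+\mathbb 1_{E_{ij}}\big]&\le\bar f\,\mathsf E'\big[(U_i-U_j)^+\mathbb 1_{E_{ij}}\big]\\&\le\bar f\,\mathsf E'\big[(U_j-U_i)^+\mathbb 1_{E_{ij}}\big]\\&\le\Lambda\,\mathsf E'\big[f\,(U_j-U_i)^+\mathbb 1_{E_{ij}}\big].\end{aligned}$$

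Given $\boldsymbol\theta$, all the other variables have the same law under $P$ and $Q$. We integrate over $\boldsymbol\theta_{-ij}$ and sum over $i\ne j$. Because $U_I=U_J$ when $I=J$, the result is

$$\mathsf E_P(U_I-U_J)^+\le\Lambda\,\mathsf E_P(U_J-U_I)^+.$$

Equivalently,

$$\mathsf E_P[U_I-U_J]\le(\Lambda-1)\,\mathsf E_P(U_J-U_I)^+.\tag{3}$$

Since $(U_J-U_I)^+\le\mu^*-U_I$, inequality (3) implies that $\mathsf E_P[\mu^*-U_J]\le\Lambda\,\mathsf E_P[\mu^*-U_I]$. By (2), this is the regret bound.

The other two claims follow from (3) in the same way. For nonnegative rewards we use $(U_J-U_I)^+\le U_J$, and for nonpositive rewards we use $(U_J-U_I)^+\le-U_I$. □

### 4.3. Finite and Unknown Horizons

Bayesian updating multiplies $P$ and $Q$ by the same likelihood, so it preserves distortion. This allows us to apply Theorem 1 again in each epoch.

**Theorem 3.** *Consider the standard model, and let $P$ have distortion at most Λ. For every $T\ge1$:*

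*(a) With $\gamma=2^{-1/T}$, we have $R_P(\pi^{G,\gamma},T)\le4\Lambda R_P^*(T)$.*

*(b) $R_P(\pi^{\mathrm D},T)\le2e\Lambda\sum_{k=0}^{\lfloor\log_2T\rfloor}R_P^*(2^k)$.*

*(c) $R_P(\pi^{\mathrm F},T)\le(2k_T+1)\,e\Lambda R_P^*(T)$, where $k_T=O(\log T/\log\log T)$ is the number of the epoch that contains period $T$.*

*Parts (b) and (c) also hold for the optimistic versions of these policies.*

**Proof.** Consider restarting a $T$-period policy every $T$ periods. Unused observations remain i.i.d. given $\boldsymbol\theta$, so each block has the same expected regret. With $\gamma=1-1/H$, we have $\gamma^T\le(1+T/H)^{-1}$, and hence

$$W_P^*(\gamma)\le\frac{R_P^*(T)}{1-\gamma^T}\le\Big(1+\frac HT\Big)R_P^*(T).\tag{4}$$

Per-period regret is nonnegative, so every policy satisfies

$$\gamma^{T-1}R_P(\pi,T)\le W_P(\pi,\gamma).\tag{5}$$

Part (a) follows from (5), Theorem 1, and the first inequality in (4).

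Now consider an epoch of length $H$, and condition on the history at its start. The nominal posterior is a product measure. The true posterior has density proportional to $f$ with respect to it, so its distortion is at most Λ. Apply Theorem 1 with a comparison policy that discards the history, and then average over histories. Because $(1-1/H)^{H-1}\ge1/e$, inequalities (4) and (5) bound the expected regret in the epoch by

$$e\Lambda W_P^*(1-1/H)\le e\Lambda\Big(1+\frac H{T'}\Big)R_P^*(T')\qquad\text{for every }T'\ge1.\tag{6}$$

Summing (6) over epochs with $T'=H$ proves (b).

For (c), take $T'=T$ and write $k=k_T$. We have $\sum_{l=1}^{k-1}l!<T$ and $(k-1)!\le T$. Therefore $\sum_{l=1}^k(1+l!/T)\le2k+1$ and $k=O(\log T/\log\log T)$.

For the optimistic versions, apply Theorem 1 to the model in which an arm's $H$th pull in the epoch also discloses its parameter. The indices of Section 3.3 are the exact Gittins indices of that model. No disclosure occurs before the last decision of the epoch, and the comparison policy can ignore disclosures. Thus (6) remains valid. □

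### 4.4. Unbounded Density Ratios

Two different Gaussian priors have infinite distortion. In such cases Theorem 1 can be applied after truncation, at an additive cost.

Let $D(\boldsymbol\theta)=\mu^*-\inf_{i,n}\mu_{i,n}$, let $P$ have distortion at most Λ, and let $P'$ be another prior under which $D$ is integrable. Then

$$W_{P'}(\pi^{G,\gamma},\gamma)\le\Lambda W_{P'}^*(\gamma)+\frac{\Lambda}{1-\gamma}\int D\,d|P'-P|.$$

To see this, let $g(\boldsymbol\theta)$ be the discounted regret of $\pi^{G,\gamma}$ at $\boldsymbol\theta$ minus Λ times that of a policy $\pi$. Theorem 1 gives $\int g\,dP\le0$, and $|g|\le\Lambda D/(1-\gamma)$.

## 5. Lower Bounds

### 5.1. The Factor Λ

One might hope to improve on Theorem 1 by hedging against the error in $Q$, or by using the true prior when it is available. The next result rules out both in the worst case.

**Theorem 4.** *Fix $1\le\beta<\Lambda$ and $\gamma\in[0,1)$.*

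*(a) There is a Bernoulli bandit with a product prior $Q$ such that, for every policy $\pi$, some product prior $P$ of distortion at most Λ has $W_P(\pi,\gamma)>\beta W_P^*(\gamma)$.*

*(b) Consider instances in which each parameter takes two values and each arm pays its parameter. The input consists of these values, $Q$, and a Boolean circuit that computes a positive multiple of $f$. Suppose that a randomized policy, computed in time polynomial in the input size and the period, has $W_P(\pi,\gamma)\le\beta W_P^*(\gamma)$ whenever the distortion is at most Λ. Then NP = RP.*

**Proof.** We prove (a) here and (b) in Appendix B. Choose a rational $\rho>1$ with $\beta<\rho^2\le\Lambda$. Take $m$ arms with $\theta_i\in\{0,1\}$, where arm $i$ pays $\theta_i$. Under $Q$, the odds of $\theta_i=0$ are $\delta$. Under the product prior $P_k$, they are $\delta/\rho$ for arm $k$ and $\delta\rho$ for every other arm. Each $P_k$ has distortion at most $\rho^2$.

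Write $a=\delta/(\rho+\delta)$ and $b=\delta\rho/(1+\delta\rho)$ for the two probabilities of a zero under $P_k$. The policy that starts with arm $k$ and moves to an untried arm after each zero has total regret at most $\ell_1=a/(1-b)$. Starting with any other arm costs at least $\ell_2=b(1-a)$ in the first period.

As $\delta\to0$, we have $\ell_2/\ell_1\to\rho^2$. Fix a rational $\delta\in(0,1]$ with $\ell_2>\beta\ell_1$, and choose $m$ with $(1-1/m)\ell_2>\beta\ell_1$. Every policy starts with some arm $k$ with probability at most $1/m$. The prior $P_k$ then proves the claim. □

On the instances in part (b), Gittins indices have a closed form. Hence Λ is the exact threshold for polynomial-time approximation on that class, unless NP = RP. The hardness comes from inference under the dependent prior and is already present in the first decision.

### 5.2. The Schedule

The next result shows that the order in $T$ in Theorem 3(c) cannot be improved by another fixed schedule. In particular, it applies to the schedule $\gamma_t=1-1/t$ of Farias and Gutin (2022).

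**Theorem 5.** *Let $(\gamma_t)$ be a deterministic, nondecreasing sequence in $[0,1)$. Let $\pi$ pull, in period $t$, an arm with the largest Gittins index or optimistic index at discount factor $\gamma_t$. For every integer $k\ge1$, there are a standard instance with $P=Q$ and rewards in $[0,1]$, and a horizon $T\le(25k^3)^{2k+1}$, such that*

$$R_P(\pi,T)>k\,R_P^*(T).$$

The worst ratio over horizons up to $T$ is therefore $\Omega(\log T/\log\log T)$. When the true prior is known and the policy is unrestricted, an unknown horizon costs only a constant factor.

**Proposition 1.** *Consider the standard model with finitely many possible observations. For every prior $P$, some randomized policy satisfies $R_P(\pi,T)\le eR_P^*(T)$ for all $T$. No smaller constant is valid for all instances, even those with independent arms.*

Both results are proved in Appendix C.

## 6. Conclusions

The Gittins index policy is optimal pair by pair, conditionally on the remaining arms. As a result, its guarantee under a wrong or dependent prior is governed by the distortion of two arms, whatever the number of arms and the discount factor. In the worst case, the resulting factor Λ cannot be improved.

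Several questions remain. Theorem 3 concerns discount factors that are constant within epochs, and we do not know whether a similar bound holds under distortion for the schedule $1-1/t$. It is also open whether a policy that knows only $Q$ can be within a factor depending only on Λ at every horizon. Finally, it would be useful to find a pairwise inequality for bandits with several simultaneous pulls.

## Appendix A. Proof of Lemma 1

We drop the arm label and work under $Q$. If $\gamma=0$, only the terms with $s=1$ remain, and the claims follow from $c_1=v_0=\mathsf E\mu_1$. Assume that $\gamma>0$.

Let $M=\sup_s|\mu_s|$. The denominator in (1) lies in $[1,1/(1-\gamma)]$, so $|v_n|\le\mathsf E[M\mid\mathcal G_n]/(1-\gamma)$. It follows that $\mathsf E|c_s|\le s\,\mathsf EM/(1-\gamma)$. This proves the integrability claim and justifies the summations below.

*Part (a).* On the event $\{\tau=n<\sigma\}\in\mathcal G_n$, apply (1) with the stopping time $\max(\sigma,n+1)$. Because $v_n\le\lambda$ on this event, the conditional expectation of the sum is nonpositive there. Summing over $n$ proves (a).

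*Part (b).* Fix $n$, and put $\lambda=c_{n+1}$. This variable is $\mathcal G_n$-measurable and at most $v_n$. Let $\nu(n)=\inf\{m>n:v_m<\lambda\}$. We claim that

$$\mathsf E\Big[\sum_{s=n+1}^{\nu(n)}\gamma^{s-1}(\mu_s-c_{n+1})\,\Big|\,\mathcal G_n\Big]\ge0.\tag{A.1}$$

For $m\ge n$, define

$$S_m=\operatorname*{ess\,sup}_{\tau>m}\mathsf E\Big[\sum_{s=m+1}^{\tau}\gamma^{s-1}(\mu_s-\lambda)\,\Big|\,\mathcal G_m\Big].$$

The bounds on the denominator in (1) show that $S_m\ge0$ on $\{v_m\ge\lambda\}$ and $S_m\le0$ on $\{v_m<\lambda\}$. The optimal stopping recursion is

$$S_m=\mathsf E\big[\gamma^m(\mu_{m+1}-\lambda)+S_{m+1}^+\mid\mathcal G_m\big].$$

Iterating it gives, for $m>n$,

$$S_n=\mathsf E\Big[\sum_{s=n+1}^{\nu(n)\wedge m}\gamma^{s-1}(\mu_s-\lambda)+S_m^+\,\mathbb 1\{\nu(n)>m\}\,\Big|\,\mathcal G_n\Big].$$

We have $\mathsf ES_m^+\le\gamma^m\mathsf E[M+|\lambda|]/(1-\gamma)\to0$. Thus the left side of (A.1) equals $S_n$, which is nonnegative.

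Now set $\sigma_0=\sigma$ and $\sigma_{k+1}=\nu(\sigma_k)$, with $\nu(\infty)=\infty$. The blocks $(\sigma_k,\sigma_{k+1}]$ partition the pulls after $\sigma$. Within block $k$, the charge is constant and equal to $c_{\sigma_k+1}$. The event $B\cap\{\sigma_k=n,\ c_{n+1}\in C\}$ belongs to $\mathcal G_n$. Multiplying (A.1) by its indicator, taking expectations, and summing over $n$ and $k$ proves (b). □

## Appendix B. Proof of Theorem 4(b)

We use the theorem of Valiant and Vazirani (1986). It implies that NP = RP if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every Boolean formula that has exactly one solution.

Keep $\rho,\delta,\ell_1,\ell_2$ from part (a). Choose constants $\alpha,\eta_0\in(0,1)$ such that

$$(1-\alpha)(1-\eta_0)\ell_2>\beta(\ell_1+\eta_0).\tag{B.1}$$

**The instance.** Let $\varphi$ be a formula in $s$ variables. Let $w_1,\dots,w_m$ be distinct prefixes of assignments, all of the same length, with $m\ge2$. Take $m$ *main arms* as in part (a). For each $k$, define

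$$g_k=\rho^{-\mathbb 1\{\theta_k=0\}}\prod_{i\le m,\ i\ne k}\rho^{-\mathbb 1\{\theta_i=1\}}\in[\rho^{-m},1].$$

Reweighting the nominal law of the main arms by $g_k$ gives $P_k$.

Add $s$ blocks of *auxiliary arms*, each block containing $n=4x^2$ arms, where the integer $x$ is chosen below. Under $Q$, each auxiliary parameter is uniform on $\{-1,-2\}$. Let $Z_l$ be the number of parameters equal to $-1$ in block $l$, minus $n/2$.

If all the $Z_l$ are nonzero, their signs define an assignment. If that assignment satisfies $\varphi$ and begins with some $w_k$, set

$$u=\min_l|Z_l|,\qquad F=1+(\rho^u-1)g_k.$$

In all other cases, set $u=0$ and $F=1$. Let $P$ have density proportional to $F$. A circuit for $F$ can be built in time polynomial in $|\varphi|$, $m$, and $x$.

**Distortion.** Changing one main arm changes $g_k$, and hence $F$, by a factor of at most $\rho$. Changing one auxiliary arm changes $u$ by at most one, and it leaves $k$ unchanged if $u$ is positive in both configurations. Because $F=(1-g_k)+\rho^ug_k$ and $g_k\le1$, this also changes $F$ by a factor of at most $\rho$. The distortion is therefore at most $\rho^2\le\Lambda$.

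**The first pull.** Suppose that $\varphi$ has a unique solution and that it begins with $w_k$. Then $P=\eta Q+(1-\eta)P'$, where the main arms have law $P_k$ under $P'$ and

$$\eta^{-1}=1+\mathsf E_Q[\rho^u-1]\,\mathsf E_Q[g_k].$$

The method of types gives $Q(Z_l=x)=Q(Z_l=-x)\ge e^{-4x^2/n}/(n+1)$. Consequently,

$$\eta^{-1}\ge(\rho^x-1)\,\rho^{-m}\big(e(4x^2+1)\big)^{-s}.$$

Taking $x=C(s^2+m)$ for a sufficiently large integer constant $C$ makes $\eta\le\eta_0$.

Auxiliary arms are never optimal. The switching policy of part (a) has regret at most $\ell_1$ under $P'$ and at most $\delta\le1$ under $Q$. Thus $W_P^*(\gamma)\le\ell_1+\eta_0$. Any first pull other than arm $k$ costs at least $(1-\eta_0)\ell_2$ under $P$. By (B.1), the assumed policy starts with arm $k$ with probability at least $\alpha$.

**Finding the solution.** Let $r=\lceil\alpha^{-1}\log(2s)\rceil$. Begin with the list that contains only the empty prefix, and repeat the following steps $s$ times:

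1. Extend every prefix in the list by both possible bits, and build the corresponding instance.
2. Compute the policy's first decision $r$ times independently.
3. Keep the prefixes whose main arms were selected. Stop if there are none.

Each instance has at most $2r$ main arms. In each round, the correct prefix is lost with probability at most $(1-\alpha)^r\le1/(2s)$. With probability at least $1/2$, the final list contains the solution, which we identify by evaluating $\varphi$. □

## Appendix C. Proofs of Theorem 5 and Proposition 1

### C.1. Rental Instances

Choose *rents* $1=d_0>d_1>\dots>d_n\ge0$, *prices* $p_1,\dots,p_n>0$, and a small $\varepsilon>0$. Arm 0 always pays $-1$. The other arms are independent. Arm $l\ge1$ always pays its parameter, which is $-d_l$ ("good") with probability $1-\varepsilon$ and $-d_l-p_l/\varepsilon$ otherwise. An increasing affine map puts all rewards in $[0,1]$ without changing index policies or ratios of regrets.

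For a deterministic policy, let $l_1,l_2,\dots$ be the arms that it pulls when all arms are good. Let $L_T=\{l_1,\dots,l_T\}\setminus\{0\}$. Then

$$R_P(\pi,T)\ge(1-\varepsilon)^n\Big[\sum_{l\in L_T}(p_l-\varepsilon)+\sum_{t=1}^T(d_{l_t}-d_n)\Big].\tag{C.1}$$

The second sum comes from the event that all arms are good. The term for $l$ in the first sum comes from the event that arm $l$ alone is bad. On that event, the policy pulls arm $l$ and loses at least $p_l/\varepsilon-1$.

We can always play arm 0. We can also try arm $l$ and return to arm 0 if it is bad. These policies give

$$R_P^*(T)\le T,\qquad R_P^*(T)\le p_l+T(d_l-d_n)+\varepsilon T.\tag{C.2}$$

### C.2. Proof of Theorem 5

Put $H_t=1/(1-\gamma_t)$ and $\tilde H_t=(1-\varepsilon)H_t+\varepsilon$. One pull reveals an arm, so all optimistic indices equal the Gittins index. By (1), an untried arm $l\ge1$ has index $-d_l-p_l/\tilde H_t$. While all tried arms are good, the policy therefore minimizes the score

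$$\tilde H_td_l+p_l\,\mathbb 1\{l\text{ is untried}\},$$

where $p_0=0$.

Let $B=25k^3$ and $T_0=B^{2k+1}$. Suppose, for a contradiction, that $R_P(\pi,t)\le kR_P^*(t)$ on every rental instance for all $t\le T_0$.

*Step 1: The schedule is nearly linear.* Take $n=1$ and $d_1=0$, and fix $t\le T_0$. If $p_1<H_t$ and $\varepsilon$ is small, arm 1 is tried by period $t$. Letting $\varepsilon\to0$ in (C.1) and (C.2) gives $p_1\le kt$. If $p_1>H_t$, arm 1 is not tried by period $t$, and the same limit gives $t\le kp_1$. Hence

$$t/k\le H_t\le kt.$$

In particular, $\tilde H_1\le k$, and $\tilde H_{t+1}\le2k^2\tilde H_t$ for $t<T_0$.

*Step 2: The policy tries every arm.* Take $n=2k+1$, $d_l=B^{-l}$, and $p_l=1+l/n$ for $l\ge1$. Set $l_0=0$. We show by induction that $l_{t+1}\in\{l_t,l_t+1\}$ for $0\le t<T_0$.

In the first period, $\tilde H_1d_1\le k/B<1/n$. Arm 1 therefore scores better than every higher arm, and $l_1\le1$.

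Suppose next that $l_t=l<n$ and that the arms tried so far, other than arm 0, are exactly $1,\dots,l$. Comparing the score of arm $l$ with that of arm $l+1$ gives $\tilde H_t(d_l-d_{l+1})\le2$. Thus

$$\tilde H_t\le4B^l.\tag{C.3}$$

It follows that $\tilde H_{t+1}d_{l+1}\le8k^2/B<1/n$. In period $t+1$, arm $l+1$ therefore scores better than every higher arm, and arm $l$ scores better than every lower arm. Once arm $n$ is reached, the policy stays there. This completes the induction.

For small $\varepsilon$, we have $\tilde H_{T_0}\ge(1-\varepsilon)B^n/k>4B^{n-1}$. By (C.3), $l_{T_0}=n$, so all of the arms $1,\dots,n$ have been tried. As $\varepsilon\to0$, the lower bound (C.1) at $T_0$ has a limit greater than $n$. The second bound in (C.2), with $l=n$, tends to 2. Because $n/2>k$, this is a contradiction. □

### C.3. Proof of Proposition 1

*Upper bound.* We use the randomized bidding strategy of Chrobak et al. (2008). If $R_P^*(1)=0$, some arm is almost surely optimal, and there is nothing to prove. Otherwise, draw $\xi$ uniformly from $[0,1)$. For $k\ge0$, let

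$$b_k=R_P^*(1)e^{k+\xi},\qquad T_k=\sup\{T:R_P^*(T)\le b_k\}.$$

In phase $k$, discard the history and run a policy whose regret over $T_k$ periods is at most $b_k$. Such a policy exists for finite $T_k$ because there are finitely many deterministic $T_k$-period policies. It exists for infinite $T_k$ by König's lemma.

Given $T$, let $k$ be the first index with $b_k\ge R_P^*(T)$. Period $T$ falls in phase $k$ or earlier. Given $\xi$, the regret is therefore at most $\sum_{l\le k}b_l\le b_k\,e/(e-1)$. The variable $\log(b_k/R_P^*(T))$ is uniform on $[0,1)$, so $\mathsf Eb_k=(e-1)R_P^*(T)$. This proves the bound.

*Lower bound.* For a set $S\subseteq\{1,\dots,n\}$ that contains $n$, let $\mathrm{cost}(S,u)$ be the sum of its elements up to and including the least one that is at least $u$. Chrobak et al. (2008) prove that, for every $\beta<e$, there is an $n$ such that every random set $S$ of this kind has $\mathsf E\,\mathrm{cost}(S,u)\ge\beta u$ for some $u\in\{1,\dots,n\}$.

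Take this $n$ and an integer $B>n^2+1$. Consider the rental instance with $p_l=l$ and $d_l=B^{-2l}$, and the horizons $T^{(u)}=B^{2u-1}$. Given the seed of a policy, let $S$ consist of $n$ and the positive running maxima of $l_1,l_2,\dots$.

If an arm with label at least $u$ is tried by period $T^{(u)}$, the prices in (C.1) total at least $\mathrm{cost}(S,u)$. Otherwise, the second sum in (C.1) is at least $B-1/B\ge n^2\ge\mathrm{cost}(S,u)$. For some $u$, therefore,

$$R_P(\pi,T^{(u)})\ge(1-\varepsilon)^{n+1}\beta u,\qquad R_P^*(T^{(u)})\le u+1/B+\varepsilon B^{2n-1}.$$

Taking $B$ large and then $\varepsilon$ small brings the ratio of these bounds arbitrarily close to $\beta$, uniformly over policies. □
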